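# TWO-LAYER PLANNING: ARBITRARILY SMALL ADDITIVE LOSS FOR RECOVERING REWARDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study recovering-reward bandits, in which up to $K$ of $n$ arms are pulled per round and an arm's mean reward, at most $L$, grows with the time it has rested. Multiscale Buffered Interleaving plans to within $L$ of the renewal upper bound, and some constant gap to that bound is unavoidable. We show that the loss to the true optimum can nevertheless be made arbitrarily small. For every $\varepsilon>0$, our deterministic planner comes within $\varepsilon L$ of the optimal long-run reward of the whole system, for all $n$, all $K$, and all nondecreasing curves. It runs in polynomial time, with an exponent independent of $\varepsilon$. It therefore attains the best possible constant against the renewal bound up to $\varepsilon$, and we prove that this constant is computable. With unknown curves, the improved benchmark is learned with regret $\widetilde O(nL\sqrt T)$.

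## 1 INTRODUCTION

Many recurring actions are worth more after a pause. A delayed update to an agent's memory takes in more new information, and a promotion draws more interest when it has not been shown recently. When many such actions share a budget, a planner must choose both their frequencies and their dates.

A renewal linear program (LP) chooses the frequencies, and existing planners convert them into dates at some cost. Purely periodic policies (PPP; Simchi-Levi et al., 2025) and Randomize-Then-Interleave (RTI; Papadigenopoulos et al., 2022) lose $O(L\sqrt K)$ per round. Multiscale Buffered Interleaving (MBI; Anonymous, 2026) reduces the loss to $L$. The same paper gives instances on which every policy falls at least $5L/36$ short of the LP.

These instances show that the LP overestimates what can be earned. They leave open how close an efficient planner can come to the best feasible schedule. A $(1-\varepsilon)$-approximation would not settle this, because the optimum can be of order $KL$ and the permitted loss would grow with $K$.

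Can an efficient planner lose an arbitrarily small fraction of one reward per round, however large the system is?

### 1.1 Our Contributions

1. **An additive approximation scheme.** Two-Layer Planning (TLP) comes within $\varepsilon L$ of the optimum, uniformly in $n$, $K$, and the recovery horizon (Theorem 1). It is deterministic and has the same startup charge as MBI.
2. **The sharp constant against the renewal bound.** Let $\gamma L$ be the worst-case gap between the LP and the optimum. TLP is within $(\gamma+\varepsilon)L$ of the LP, and $\gamma$ can be computed to any accuracy (Theorem 2).
3. **Learning against the optimum.** With unknown curves, we obtain $\widetilde O(nL\sqrt T)$ regret against the optimum less $\varepsilon L$ per round (Theorem 3).

### 1.2 Literature Review

**Planning with recovering rewards.** Kleinberg & Immorlica (2018) give a multiplicative approximation scheme for concave curves and one pull per round. We use their idea of discarding an intermediate scale to separate frequent arms from rare ones. The closest work is Anonymous (2026). From it we take lossless aggregation, the use of buffers to protect waits when slots are assigned in order, and the online analysis. For weakly coupled systems, Brown & Zhang (2025) and Hong et al. (2026) obtain constant total gaps under nondegeneracy conditions and with boundedly many arm types.

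**Periodic scheduling and integer programming.** Kleinberg & Mishra (2026) give an approximation scheme for single-channel pinwheel scheduling and prove the exact problem NP-hard. Our rounding of long periods adapts that of Gąsieniec et al. (2024). We also use integer programming in fixed dimension (Lenstra, 1983; Kannan, 1987) and a bound on minimal solutions of linear Diophantine systems (Pottier, 1991). The new difficulty is that unboundedly many arms are frequent, so cutting a schedule into cycles of bounded length can cost an amount proportional to $K$. Appendices A.4 and A.5 remove this cost.

## 2 MODEL

A policy pulls at most $K$ distinct arms per round, where $1\le K\le n$. Pulling arm $i$ after a wait of $d$ rounds returns a reward in $[0,L]$ whose mean, given the past, is $R_i(d)$. Each curve $R_i$ is nondecreasing. It need not be concave or eventually constant. The initial waits $a$ are arbitrary.

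Write $S_T$ for the reward in the first $T$ rounds, and set
$$\mathrm{OPT}(R)=\sup_\pi\liminf_{T\to\infty}\mathbb E_\pi[S_T]/T .$$
A *calendar* $C$ fixes the pulls for $h$ rounds, and $J_R(C;a)$ is its expected reward. Offline, the planner can query the values $R_i(d)$, which are rational. "Polynomial" refers to $n$, $h$, and the bit length of the queried values. Online, only the rewards of pulled arms are observed.

## 3 OFFLINE PLANNING WITH AN ARBITRARILY SMALL GAP

### 3.1 Planning with TLP

An *allocation* $z$ divides each arm's time into finitely many shares $z_{ip}\ge0$ that sum to one. Here $p\in\{1,2,\dots\}\cup\{\infty\}$ is a period. The choice $p=\infty$ means idling and contributes zero to
$$\mathrm{val}(z)=\sum_{i,p}\frac{R_i(p)}p z_{ip},\qquad \mathrm{load}(z)=\sum_{i,p}\frac{z_{ip}}p .$$
An allocation is *feasible* if $\mathrm{load}(z)\le K$. The renewal bound $\mathrm{UB}(R)$ is the supremum of $\mathrm{val}(z)$ over feasible allocations. It satisfies $\mathrm{UB}(R)\ge\mathrm{OPT}(R)$ (Anonymous, 2026, Appendix A).

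Our *plans* have two layers. Each first-layer arm is pulled on a periodic set of rounds. A sequence $f:\mathbb Z\to\mathbb Z_{\ge0}$ marks *slots* that the first layer leaves unused. We rank these slots in time order and give the second-layer arms disjoint arithmetic progressions of ranks. A sequence $f$ has *rate* $A$ and *discrepancy* at most $\sigma$ if
$$\Big|\sum_{t\in I}f(t)-A|I|\Big|\le\sigma\quad\text{for every interval }I\text{ of rounds}.$$

Set $\delta=1/\lceil17/\varepsilon\rceil$. TLP uses two constants, $P_0$ and $\Theta$, that depend only on $\delta$.

**Step 1. Planning with room.** Define
$$\mathrm{room}(z)=K-\sum_i\sum_{p\le P_0}z_{ip}/p .$$
Call a feasible allocation *roomy* if $\mathrm{room}(z)\ge P_0$. We find the best roomy allocation, if there is one, and turn it into a plan. Its longest periods and unused capacity absorb the fluctuations of all the other arms.

**Step 2. Template search.** For an $H$-periodic sequence $f$ of rate $A$ and discrepancy $\sigma$, put
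$$P(f)=\lceil\max\{1/\delta,\ \sigma/\delta,\ A/\delta^2\}\rceil .$$
A *template* on $(H,f)$ gives each arm either a nonempty $H$-periodic pattern of pulls or shares on periods $p\ge P(f)$, including $\infty$. The patterns may make at most $K-f(t)$ pulls in round $t$, and the shares may have load at most $A$. The template's value is the average reward of the patterns plus the value of the shares. Its *size* is $\max\{H,\max_t f(t)\}$. For each $(H,f)$ of size at most $\Theta$ with $f\le K$, we optimize over templates and round the result to a plan.

**Step 3. Alignment.** We keep the best plan and choose its starting round and starting rank for the requested horizon.

### 3.2 Planning guarantees

Let $\gamma$ be the supremum of $\{\mathrm{UB}(R)-\mathrm{OPT}(R)\}/L$ over all instances. Anonymous (2026) proves $\gamma\ge5/36$, and the numerical certificate in that paper gives $\gamma\le0.98$.

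Table 1: Guaranteed long-run loss per round.

| Method | Loss to $\mathrm{UB}(R)$ | Loss to $\mathrm{OPT}(R)$ |
|---|---|---|
| PPP, RTI | $O(L\sqrt K)$ | $O(L\sqrt K)$ |
| MBI | $L$ | $L$ |
| TLP (this paper) | $(\gamma+\varepsilon)L$ | $\varepsilon L$ |

**Theorem 1.** *For every $\varepsilon\in(0,1]$, initial waits $a$, and length $h\ge1$, TLP deterministically returns a feasible calendar $C$ with*
$$J_R(C;a)\ge h\{\mathrm{OPT}(R)-\varepsilon L\}-nL. \tag{1}$$
*Its running time is a computable function of $\varepsilon$ times a fixed polynomial.*

*Proof sketch.* If some roomy allocation nearly attains $\mathrm{UB}$, Step 1 succeeds (Lemma A.3). Otherwise, compare a nearly optimal schedule with an optimal LP solution.

Suppose first that they differ greatly. Then many arms can use two different waits at almost no cost. Exchanging the order of two such waits moves a pull without changing any reward, and these moves can resolve every conflict (Lemma A.5).

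Now suppose that they differ by a bounded amount. We reduce windows of the schedule to blocks involving boundedly many arms. A block may leave these arms in the wrong phases, but the errors cancel when it is run once at every time offset (Lemma A.6).

In both cases a template of bounded size is nearly optimal, and Step 2 nearly matches it (Lemma A.4). Appendix A gives the full proof.

**Theorem 2.** *TLP satisfies $J_R(C;a)\ge h\{\mathrm{UB}(R)-(\gamma+\varepsilon)L\}-nL$, and no planner can guarantee a constant smaller than $\gamma$ in place of $\gamma+\varepsilon$. Moreover, there is an algorithm that computes $\gamma$ to any prescribed accuracy.*

With $\gamma\le0.98$, the choice $\varepsilon=0.02$ recovers the guarantee of MBI.

The exact optimum cannot be computed efficiently unless P = NP. Kleinberg & Mishra (2026) prove pinwheel scheduling NP-hard for periods $p_i$, written in binary, with $\sum_i1/p_i=1$. Such an instance is schedulable precisely when the rounds can be partitioned into progressions with differences $p_i$. This is equivalent to $\mathrm{OPT}(R)=L$ for $K=1$ and $R_i(d)=L\mathbf 1\{d\ge p_i\}$.

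## 4 ONLINE LEARNING

We follow the optimistic block design of Anonymous (2026), with TLP as the planner. Time is divided into epochs of doubling length, and epochs into blocks. Each block runs a TLP calendar computed from nondecreasing upper confidence curves. Appendix C specifies the policy.

**Theorem 3.** *For every $\varepsilon\in(0,1]$ and $T\ge1$, this policy satisfies*
$$\frac{\mathbb ES_T}{T}\ge\mathrm{OPT}(R)-\varepsilon L-\widetilde O\Big(\frac{nL}{\sqrt T}\Big),$$
*where the hidden factors do not depend on $\varepsilon$.*

Greater planning accuracy therefore costs computation but no additional learning loss.

## 5 CONCLUSION

At any capacity, recovering rewards can be planned to within an arbitrarily small fraction of a single reward per round. Our dependence on $\varepsilon$ involves iterated exponentials, so TLP is not a practical replacement for MBI. We also do not determine the numerical value of $\gamma$. Reducing that dependence, and deciding whether $\gamma=5/36$, remain open.

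## A PROOF OF THEOREM 1

Scale rewards so that $L=1$. Put $Q=P_0+n/\delta$ and replace $R_i(d)$ by $R_i(\min\{d,Q\})$. No reward increases. Waits longer than $Q$ account for at most $n/Q$ pulls per round, so $\mathrm{OPT}$ and $\mathrm{UB}$ fall by at most $\delta$. From now on both refer to the truncated curves.

A share at $p>Q$ can be exchanged for a smaller share at $Q$, plus idling, without changing value, load, or room. Our LPs are therefore finite. With $c$ constraints linking the arms, a basic solution has at most $n+c$ positive shares. Call an arm *integral* if it has only one positive share.

We use two elementary constructions.

- A *channel* consists of $p$ arms of period $p$ pulled in rotation. It makes exactly one pull per round.
- To *wrap* an arm's shares into a cycle of length $H$, give it $\lfloor Hz_{ip}/p\rfloor$ waits of length $p$ for each finite $p$, and add the unused rounds to one wait. If there are no waits, the arm idles. Its pull rate does not increase. Its pull and reward rates fall by at most $1/H$ per positive share.

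### A.1 Filling slots and aligning plans

**Lemma A.1 (Filling slots).** *Let $f$ have rate $A$ and discrepancy at most $\sigma$. Consider arms with periods $p_i\ge P$ and $\sum_i1/p_i\le A$. In polynomial time, some of them can be given disjoint progressions of ranks, with moduli at most $4(Ap_i+\sigma)$, such that all waits of arm $i$ are at least $p_i$ under every shift of the ranks. The total pull rate is at least*
$$\sum_i1/p_i-\sigma/P-6\sqrt{A/P}.$$

*Proof.* If $AP<1$, then $A\le\sqrt{A/P}$ and we assign nothing. Otherwise let $m=\lfloor\sqrt{AP}\rfloor$ and $N_i=Ap_i+\sigma\ge m^2$. Any $p_i$ consecutive rounds contain at most $N_i$ slots. Hence slots whose ranks differ by at least $N_i$ are at least $p_i$ rounds apart.

Round $N_i/m$ up to the next number $b2^j$ with integers $m\le b<2m$ and $j\ge0$. This multiplies it by at most $1+1/m$. Call $b$ the arm's class and $1/(b2^j)$ its weight. Since $\sum_i m/N_i\le m$, the total weight is at most $m$, and rounding loses weight at most one.

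Split the ranks into $m$ lanes by residue modulo $m$, and process the classes in increasing order. While class $b$ has weight at least one, fill a new lane with its arms in order of nondecreasing $j$. Each takes a free residue class modulo $b2^j$ within the lane. The moduli form a divisibility chain, so this fills the lane exactly.

Move the remaining arms to class $b+1$, keeping $j$. Each such move loses total weight less than $1/m$. After the last class, discard the remainder, whose weight is less than one. We have used at most $m$ lanes and lost weight at most three.

An arm of weight $s$ is pulled at rate $sA/m$. The total rate is thus at least $\sum_iA/N_i-3A/m$. Finally, $1/p_i-A/N_i\le\sigma/(APp_i)$ and $m\ge\sqrt{AP}/2$. □

Credit each second-layer pull with $R_i(p_i)$ and each first-layer pull with its mean reward. The *value* of a plan is its average credit per round. No arm in Lemma A.1 exceeds rate $1/p_i$, so the loss in value is at most the loss in rate.

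**Lemma A.2 (Alignment).** *Consider a plan of value $V$ in which $f$ is a sum of at most $n+1$ periodic sequences. Suppose that their periods, the first-layer periods, and the second-layer moduli are at most $\Pi$. A calendar with $J_R(C;a)\ge hV-n$ can be found in time polynomial in the input and $\Pi$.*

*Proof.* Given functions $g_j$ of periods $q_j\le\Pi$, conditional expectations find an integer $s$ at which $\sum_jg_j(s)$ is at least its mean. Indeed, if $s$ is fixed modulo $m$, the conditional mean of $g_j$ is its average on one residue class modulo $\gcd(m,q_j)$. For each $j$ in turn, refine $m$ to $\mathrm{lcm}(m,q_j)$ and take the best of at most $q_j$ extensions.

Let $v$ be the mean second-layer credit per rank. Use this method to choose a window of $h$ rounds in which the first-layer credit plus $v$ times the number of slots is at least $hV$. Use it again to shift the ranks so that these slots have average credit at least $v$. Only an arm's first pull in the window can earn less than its credit. □

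### A.2 Allocations with room

Let $k=2/\delta^2$ and $P_1=(2k/\delta)^2$. The number of primes up to $P$ is $\pi(P)\le2P/\ln P$. We can therefore compute an integer $P_0$ such that
$$P_1+\pi(P)+P/k+1+2/\delta\le\delta^2P\qquad\text{for all }P\ge P_0. \tag{A.1}$$

**Lemma A.3.** *If a roomy allocation exists, we can compute a plan whose value is within $14\delta$ of the best roomy allocation.*

*Proof.* Take an optimal basic roomy allocation $z$. At most two arms are not integral, and they have at most four positive shares in total. Wrap them into cycles of length $1/\delta$ and put them in the first layer. This loses at most $4\delta$ in value and in rate.

Let $\psi(P)$ be $K-\mathrm{load}(z)$ plus the load of the integral arms with period at least $P$. Then $\psi(P_0)\ge P_0-2\ge\delta^2P_0$ and $\psi\le K$. Choose the largest integer $P\ge P_0$ with $\psi(P)\ge\delta^2P$.

The second layer receives every integral arm of finite period greater than $P$. Add as few arms of period $P$ as needed for its load plus $K-\mathrm{load}(z)$ to reach $\delta^2P$. By maximality of $P$, this sum is at most $\delta^2P+1$.

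The other active integral arms join the first layer. We aggregate them as in Anonymous (2026, Lemma A.1). Regard each as a stream of pulls of its period. If $q\mid p$, then $q$ streams of period $p$, served in rotation, form one stream of period $p/q$ with no wait changed. Process $p=P,\dots,2$, merging as often as possible with $q$ the least prime factor of $p$. Fewer than $\sqrt p$ streams remain at each composite period $p$.

Round each composite period $p>P_1$ up to a multiple of $k$. The loss in rate, and hence in value, is at most
$$\sum_{p>P_1}kp^{-3/2}\le2k/\sqrt{P_1}=\delta .$$
At most $P_1+\pi(P)+P/k+1$ distinct periods remain. If $r$ streams have period $p$, serve them in rotation at the rounds $\lceil jp/r\rceil$, $j\in\mathbb Z$. Each keeps its period, and their combined pulls have discrepancy at most one.

Let $f(t)$ be $K$ minus the number of first-layer pulls in round $t$. Each wrapped arm has discrepancy at most $1/\delta$, so (A.1) bounds the discrepancy of $f$ by $\sigma=\delta^2P$. Its rate satisfies
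$$\delta^2P\le A\le\delta^2P+1+5\delta\le2\delta^2P .$$
In particular, $f(t)\ge A-\sigma\ge0$. Lemma A.1 places the second layer with loss at most $\delta^2+6\sqrt2\,\delta\le9\delta$. □

### A.3 Optimizing a template

**Lemma A.4.** *Given $(H,f)$ with $f\le K$, we can compute a plan whose value is within $8\delta$ of the best template on $(H,f)$. The time is a computable function of $\delta$ and the size, times a fixed polynomial.*

*Proof.* Use variables $u_{iS}\ge0$ for nonempty patterns $S\subseteq\mathbb Z_H$, and $z_{ip}\ge0$ for $P(f)\le p\le\max\{P(f),Q\}$ and $p=\infty$. Maximize the total value subject to
$$\sum_Su_{iS}+\sum_pz_{ip}=1,\quad \sum_iu_{iS}=N_S\in\mathbb Z,\quad \sum_{S\ni t}N_S\le K-f(t),\quad \sum_{i,p}\frac{z_{ip}}p\le A .$$
The optimum is at least the value of every template. There are fewer than $2^H$ integer variables. A mixed-integer linear program can be solved in polynomial time multiplied by a computable function of the number of integer variables (Lenstra, 1983; Kannan, 1987).

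Fix optimal counts $N_S$ and take an optimal vertex of the remaining LP. Without the last constraint, its feasible set is a transportation polytope. Arms are matched to patterns or to an extra node $*$ of demand $n-\sum_SN_S$, with one parallel edge to $*$ for each $z_{ip}$.

Our vertex is a vertex of this polytope or lies on one of its edges. It is therefore integral, or a convex combination of two integral assignments that differ along one cycle. In the latter case take the assignment of larger value. If it violates the last constraint, the other assignment satisfies it. The cycle visits $*$ once, so our assignment uses just one edge at $*$ that the other does not. Idling that arm restores feasibility and costs at most $1/P(f)\le\delta$.

Lemma A.1 places the arms matched to $*$ with a further loss of at most $7\delta$. □

### A.4 Many deviations: exchanging waits

In this subsection and the next, assume that
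$$\text{every roomy allocation has value less than }\mathrm{UB}-2\delta. \tag{A.2}$$
We show that a nearly optimal template of bounded size exists. These constructions are used only in the analysis.

Let $x$ be an optimal basic solution of the renewal LP. All arms but at most one are integral; write $p_i$ for their periods. Call an arm *regular* if it is integral and $p_i\le P_0$. Since $\mathrm{room}(x)<P_0$,
$$K-P_0-1\le\sum_{i\text{ regular}}1/p_i\le K. \tag{A.3}$$
Grouping the regular arms into channels leaves out load less than one per period. Hence $\mathrm{OPT}\ge\mathrm{UB}-2P_0-1$.

Fix a periodic schedule $\mathcal S$ of average reward at least $\mathrm{OPT}-\delta$. One is obtained by repeating a best calendar of sufficiently large length, since repetition affects only the first pull of each arm. Let $y_{ip}$ be the fraction of rounds that arm $i$ spends in waits of length $p$ under $\mathcal S$, with $y_{i\infty}=1$ if it is never pulled. Then $y$ is feasible and
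$$\mathrm{val}(y)\ge\mathrm{OPT}-\delta\ge\mathrm{UB}-G,\qquad G=2P_0+2 .$$
The allocation $(1-\delta/G)x+(\delta/G)y$ has value at least $\mathrm{UB}-\delta$, so it is not roomy. It follows that $\mathrm{room}(y)\le B_0:=P_0G/\delta$.

Summing over the integral arms of $x$, define
$$U^+=\sum_i\sum_{p<p_i}y_{ip}\Big(\frac1p-\frac1{p_i}\Big),\qquad U^-=\sum_i\sum_{p>p_i}y_{ip}\Big(\frac1{p_i}-\frac1p\Big).$$
The loads of $x$ and $y$ both lie in $[K-B_0,K]$. Thus $|U^+-U^-|\le B_0+1$.

Put $P=P_0/\delta^2$, let $H_1$ be the least prime above $P^2/\delta$, and set
$$W=H_1P^2,\qquad W'=3P_0W,\qquad B_1=B_0+1+W'(G+P_0)/\delta+P_0^2W' .$$
These constants depend only on $\delta$.

**Lemma A.5.** *If $U^+>B_1$, some template of size at most $H_1\cdot P!$ has value at least $\mathrm{UB}-4\delta$.*

*Proof.* We find many arms with two inexpensive waits, include them in a nearly optimal allocation, and use them to resolve its conflicts.

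*Finding the arms.* LP duality gives $\lambda,\nu_i\ge0$ with $\mathrm{UB}=\lambda K+\sum_i\nu_i$ and
$$c_i(p):=\nu_i+\frac{\lambda-R_i(p)}p\ge0,\qquad c_i(\infty):=\nu_i .$$
For $p>Q$, nonnegativity holds because $c_i(p)$ lies between $c_i(Q)$ and $\nu_i$. Writing $c(z)=\sum_{i,p}z_{ip}c_i(p)$, we have
$$\mathrm{UB}-\mathrm{val}(z)=c(z)+\lambda\{K-\mathrm{load}(z)\}. \tag{A.4}$$
In particular, $c_i(p_i)=0$ and $c(y)\le G$.

Let $\eta=\delta/W'$. Terms with $p>P_0$ contribute at most $B_0$ to $U^+$. Terms with $c_i(p)>\eta$ contribute at most $G/\eta$. Each arm contributes at most one, and at most $P_0/\eta$ arms have $P_0<p_i\le1/\eta$. Hence at least $P_0^2W'$ arms outside this range have a period $\alpha<p_i$ with $\alpha\le P_0$ and $c_i(\alpha)\le\eta$.

For such an arm, put $\beta=p_i$ if $p_i\le P_0$. Otherwise $\nu_i\le1/p_i\le\eta$, and we put $\beta=\alpha+1$. In that case monotonicity gives $(\alpha+1)c_i(\alpha+1)\le\alpha c_i(\alpha)+\nu_i$. In both cases,
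$$\alpha<\beta\le\min\{p_i,P_0+1\},\qquad c_i(\alpha),c_i(\beta)\le\eta .$$
There are at most $P_0^2$ pairs $(\alpha,\beta)$. Choose a set $I$ of exactly $W(\alpha+\beta)\le W'$ arms that share one pair.

*Changing the allocation.* Starting from $x$, give each arm of $I$ the shares $\alpha/(\alpha+\beta)$ and $\beta/(\alpha+\beta)$ at $\alpha$ and $\beta$. These arms now have load $2W$, an increase of some $\Delta\in[0,W']$. Their cost $c$ is at most $\delta$.

Arms outside $I$ contribute at least $U^--W'\ge W'G/\delta$ to $U^-$. For each integral arm outside $I$ and each $p>p_i$, move the share $\theta y_{ip}$ from $p_i$ to $p$. Some $\theta\le\delta/G$ lowers the load by exactly $\Delta$, at cost at most $\theta c(y)\le\delta$. The load is again that of $x$, so (A.4) gives value at least $\mathrm{UB}-2\delta$.

Keep the shares on $I$, and replace the others by an optimal basic solution for capacity $K-2W$. The value does not decrease, and at most one arm outside $I$ is not integral. By (A.2), the room is less than $P_0$.

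*Scheduling the arms outside $I$.* The integral arms with period at least $P$ have load $A_0<P_0$. Put
$$A=\lfloor A_0H_1\rfloor/H_1,\qquad f(t)=\lfloor At\rfloor-\lfloor A(t-1)\rfloor .$$
This sequence is $H_1$-periodic with discrepancy at most one, so $P(f)\le P$. Scale the shares of these arms down to load $A$, losing at most $\delta$.

Group the other integral arms into channels. At most $P^2/2$ are left over. Wrap these and the nonintegral arm into cycles of length $H_1$, losing at most $\delta$. Let $\ell(t)$ count the pulls of the wrapped arms, and let $K'\ge0$ be $K-2W$ minus the number of channels. The excess
$$e(t)=\ell(t)+f(t)-K'$$
is $H_1$-periodic, has mean at most zero, and is at most $P^2$.

*Absorbing the excess.* Let $m=\beta-\alpha$ and define
$$w(s)=\max_{r\ge0}\sum_{j=0}^{r-1}e(s+\alpha-jm).$$
Since $m$ is coprime to $H_1$, any $H_1$ consecutive terms have sum at most zero. Thus $w$ is an $H_1$-periodic integer sequence with $0\le w\le W$. Its definition gives
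$$w(t-\alpha)\ge e(t)+w(t-\beta).$$

Assign $W$ arms of $I$ to each residue modulo $\alpha+\beta$, and pull them in every round $s$ of that residue. Pull the first $w(s)$ of them again at $s+\beta$, and the others at $s+\alpha$. Each arm has one wait of each length per $\alpha+\beta$ rounds, so it earns exactly its allocated value. In round $t$, the arms of $I$ make
$$2W-w(t-\alpha)+w(t-\beta)\le2W-e(t)$$
pulls. All patterns together therefore make at most $K-f(t)$ pulls. Their periods divide $H_1\cdot P!$. □

### A.5 Few deviations: closing blocks into a cycle

We use the following consequence of Pottier's (1991) bound on minimal solutions.

**Decomposition bound.** *Let an integer matrix have $r$ rows, each of $\ell_1$-norm at most $s$. Every nonnegative integer vector in its kernel is a sum of such vectors of $\ell_1$-norm at most $(1+s)^r$.*

**Lemma A.6.** *If $U^+\le B_1$, some template has value at least $\mathrm{val}(y)-6\delta$ and size at most a computable function of $\delta$.*

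*Proof.* Put $B=2P_0^2(2B_1+B_0+1)$. For a regular arm and $p\ne p_i$, we have $|1/p-1/p_i|\ge1/(2P_0^2)$. Together with (A.3) and the bounds on $U^\pm$, this shows that under $\mathcal S$:

- $\sum_{i\text{ regular}}(1-y_{ip_i})\le B$;
- the regular arms have load at least $K-B$, and hence the other arms have load at most $B$.

**Types and labels.** Let $D=B/\delta$. If $s<s'$ are consecutive pulls of an arm, give the rounds $s,\dots,s'-1$ the *label* $s'-s$ when this is at most $D$, and the label "long" otherwise. An arm that is never pulled has only long labels. For a regular arm, a round is *deviant* if its label differs from $p_i$.

The *type* $\tau$ of a regular arm consists of its period $p_\tau=p_i$ and the rounded rates
$$\rho_\tau(d)=\lfloor DR_i(d)/d\rfloor/D\qquad(d\le D).$$
Set $\rho_\tau(\text{long})=0$. There are at most $\mathcal T=P_0(D+1)^D$ types. Define the *surplus* of a round to be $\rho_\tau(\text{label})-\rho_\tau(p_\tau)$. Every rounding error lies in $[0,1/D]$. In any periodic schedule, the average reward of a regular arm therefore satisfies
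$$\Big|\text{average reward}-\frac{R_i(p_i)}{p_i}-\text{average surplus}\Big|\le\frac{\text{fraction of deviant rounds}}D . \tag{A.5}$$

**Separating scales.** Let $1=M_0<M_1<\cdots$ be a sequence depending only on $\delta$, specified below. By counting, some $j\le\mathcal T+B/\delta$ has both of the following properties:

- no type has a number of arms in $(M_j,M_{j+1}]$;
- the nonregular arms with pull rate in $[1/M_{j+1},1/M_j)$ have total load at most $\delta$.

Idle the arms in the second item, losing at most $\delta$. Write $M=M_j$ and $M'=M_{j+1}$. The remaining arms fall into three groups.

- *Light* arms are nonregular and have rate below $1/M'$.
- *Common* arms are regular and belong to a type with $n_\tau>M'$ members.
- *Named* arms are all the others. There are at most $m_0=(B+\mathcal T)M$ of them.

Call a quantity *bounded* if it is at most a computable function of $\delta$ and $M$. We will require $M'$ to exceed two bounded quantities, and this requirement defines $M_{j+1}$ from $M_j$. Since $j\le\mathcal T+B/\delta$, bounded quantities are then at most a computable function of $\delta$ alone.

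For common types, put $r_\tau=n_\tau\bmod p_\tau$ and
$$K_0=K-\sum_{\tau\text{ common}}\lfloor n_\tau/p_\tau\rfloor .$$
By (A.3), $0\le K_0\le B+m_0+\mathcal T$. Let $V$ be the average reward of the named and common arms under $\mathcal S$, and put $V_0=\sum_{i\text{ common}}R_i(p_i)/p_i$. Let $A^*\le B$ be the average capacity that the named and common arms leave free. The light arms have load at most $A^*$.

**Blocks.** Let $\Lambda=P_0!$, and let $H>2\Lambda$ be chosen below. An arm's *trace* in a window of $H$ rounds records its pulls and labels. We consider only traces that occur in $\mathcal S$.

Use a variable $N_{i\xi}$ for each trace $\xi$ of a named arm $i$, and $N_{\tau\xi}$ for each trace of a common type $\tau$. With further variables $q_\tau$, $f(1),\dots,f(H)$, and $\omega$, consider the homogeneous system
$$\begin{gathered}\sum_\xi N_{i\xi}=\omega,\qquad \sum_\xi N_{\tau\xi}=p_\tau q_\tau+r_\tau\omega,\\ \sum_{\xi\text{ pulls at }t}\Big(\sum_iN_{i\xi}+\sum_\tau N_{\tau\xi}\Big)+f(t)=\sum_\tau q_\tau+K_0\omega\qquad(1\le t\le H).\end{gathered} \tag{A.6}$$
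A *block* is a nonnegative integer solution with $\omega=1$. Every window of $\mathcal S$ gives a block with $q_\tau=\lfloor n_\tau/p_\tau\rfloor$.

We track four linear functions of a solution:

- $\Phi$ is the total surplus of its common traces, plus the reward of all pulls but the first in each named trace;
- $X$ is the number of deviant rounds in its common traces;
- $F=\sum_tf(t)$;
- $Y$ is the part of $X+F$ contributed by the first $\Lambda$ and last $\Lambda$ rounds.

Averaging over all starting rounds in one period of $\mathcal S$, and using (A.5), gives
$$\bar\Phi\ge H(V-V_0-\delta)-m_0,\quad \bar X\le BH,\quad \bar F=A^*H,\quad \bar Y\le4B\Lambda . \tag{A.7}$$

**Balanced ends.** A *steady* arm of type $\tau$ and phase $\phi$ is pulled in the rounds congruent to $\phi$ modulo $p_\tau$. A multiset of steady arms is *balanced* if it makes the same number of pulls in every round and, for each $\tau$, its number of type-$\tau$ arms is divisible by $p_\tau$. Channels of a single type are balanced. So are translates, sums, and nonnegative differences of balanced multisets.

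We claim that there is a bounded $C_0\ge1$, independent of $H$, with the following property. In every block, all but $C_0(Y+1)$ of the common traces have no deviant round among the first $\Lambda$ rounds and together form a balanced multiset $E^-$ there.

At most $Y$ common traces have a deviant round among the first $\Lambda$. The others are steady on these rounds; let $n_{\tau\phi}$ count them by type and phase. By (A.6), there are nonnegative integers $k,k_\tau,u_t,u_\tau$ with
$$\sum_\tau n_{\tau,\,t\bmod p_\tau}+u_t=k\quad(1\le t\le\Lambda),\qquad \sum_\phi n_{\tau\phi}=p_\tau k_\tau+u_\tau .$$
Here $u_t$ counts free slots and pulls by all other traces, and $u_\tau<p_\tau$. Thus
$$\|u\|_1\le Y+\Lambda(m_0+Y)+\mathcal TP_0 .$$
This homogeneous system does not depend on $H$. Apply the decomposition bound to it. The summands with $u=0$ are balanced, and we let $E^-$ be their sum. There are at most $\|u\|_1$ other summands, each of bounded norm. This proves the claim. The same argument gives a balanced multiset $E^+$ on the last $\Lambda$ rounds.

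Now put $Z=4DC_0(4B\Lambda+2)$, and fix the least $H$ with
$$H\equiv1\pmod\Lambda,\qquad H\ge(m_0+2Z+2)/\delta . \tag{A.8}$$

**A bounded list of blocks.** The matrix of (A.6) now has bounded dimensions and entries. Decompose the block of each window into solutions of bounded norm. Exactly one summand has $\omega=1$. Discard the summands with $\omega=X=F=0$; they also have $\Phi=Y=0$. Each remaining summand with $\omega=0$ has $X+F\ge1$, so on average there are at most $2BH$ of them.

The average of the pruned blocks thus has the form
$$\sum_v\theta_vv+\sum_e\mu_ee .$$
Here $v$ and $e$ range over the solutions of bounded norm with $\omega=1$ and $\omega=0$, respectively, $\theta$ is a probability vector, and $0\le\mu_e\le2BH$. This average is a convex combination of the blocks $v+\sum_ek_ee$ with $k_e\in\{0,2BH\}$. There are boundedly many such blocks, and each has bounded norm.

Approximate the convex weights by multiples of $1/J$ for a sufficiently large bounded $J$. We obtain blocks $v_1,\dots,v_J$ whose averages of $\Phi,X,F,Y$ are each within one of $\bar\Phi,\bar X,\bar F,\bar Y$. Their norms are at most some bounded $N$.

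**Running the list.** We maintain a balanced *background* of steady arms. Between runs it contains all common arms except $r_\tau$ spare arms of each type. Initially it consists of channels. To run a block on the next $H$ rounds, proceed as follows.

1. Remove from the background a copy of $E^-$, translated to the current starting round. Then remove whole channels until $p_\tau q_\tau$ arms of each type have been taken. This is possible because the type-$\tau$ count of $E^-$ is a multiple of $p_\tau$ smaller than $p_\tau(q_\tau+1)$.
2. Let the removed arms, the spare arms, and the named arms follow the traces of the block. The arms in the copy of $E^-$ follow the traces of $E^-$ that match their types and phases.
3. At the end, return the arms of $E^+$ to the background in their current phases. Of the other common arms, keep $r_\tau$ of each type as spares and return the rest as channels.

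During the run, the background makes exactly $\sum_\tau(\lfloor n_\tau/p_\tau\rfloor-q_\tau)$ pulls per round. By (A.6), the schedule is feasible and leaves exactly $f(t)$ slots free in round $t$ of the block.

Run $v_1$ a total of $\Lambda$ times in succession, then do the same with $v_2$, and so on. Since $H\equiv1\pmod\Lambda$, the runs of one block remove each of the $\Lambda$ translates of $E^-$ once and add each translate of $E^+$ once. In the sum of all translates of a multiset, the phases of each type are equally frequent. The background therefore returns to its initial phase counts after each group of $\Lambda$ runs.

Within a group, at most $\Lambda N$ arms of any type and phase are removed. Require $M'\ge P_0\Lambda N$. Then $\Lambda N$ channels of each common type exist and suffice for all removals. All other channels run undisturbed forever.

One pass through the list permutes the roles of boundedly many arms. After a bounded number of passes, each arm is back in its original role. We obtain a schedule of bounded period. Its free slots form a bounded sequence $f$ with rate $A\ge A^*-1/H\ge A^*-\delta$.

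**Reward of the cycle.** Each common arm has a prescribed label in every round: its trace label when it follows a trace, and $p_\tau$ when it is in the background. We compare these with its true labels.

Call the junction between two runs *rough* for an arm if the arm follows a trace outside $E^+$ just before it, or a trace outside $E^-$ just after it. At any other junction, the arm is steady with the same phase for $\Lambda$ rounds on both sides. Hence a wait has correct labels unless it crosses a rough junction.

Even in such a wait, only the $D$ rounds on either side of a rough junction can be mislabeled. For any other round, more than $D$ rounds of the wait lie in the same run, so both labels are long. There are on average at most $2C_0(4B\Lambda+2)$ rough pairs of an arm and a junction per run. Thus at most $Z$ labels per run are wrong on average.

A wrong label changes the surplus and the deviant count by at most one each. Named arms earn at least their contribution to $\Phi$. By (A.5), (A.7), and (A.8), the named and common arms have average reward at least
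$$V_0+\frac{\bar\Phi-1-Z}H-\frac{BH+1+Z}{DH}\ge V-3\delta .$$

**Light arms.** The threshold $P(f)$ is bounded. Our second requirement is $M'\ge P(f)B/\delta$. Replace each wait $d$ of a light arm by $\max\{d,P(f)\}$, keeping its frequency. The arm's time shares then sum to at most $1+P(f)/M'\le1+\delta/B$.

Divide these shares by $1+\delta/B$. The light arms have load at most $B$, so this loses at most $\delta$. If necessary, scale them again to load $A$, losing at most another $\delta$.

The result is a template of bounded size. Its total loss relative to $y$ is at most $\delta+3\delta+2\delta$. □

### A.6 Completion of the proof

Let $\Theta$ be a computable upper bound on the sizes in Lemmas A.5 and A.6. If (A.2) fails, Lemma A.3 gives a plan of value at least $\mathrm{UB}-16\delta$. If (A.2) holds, some template of size at most $\Theta$ has value at least $\mathrm{OPT}-7\delta$. Lemma A.4 then gives a plan of value at least $\mathrm{OPT}-15\delta$. Including truncation, the best plan is within $17\delta\le\varepsilon$ of the original optimum.

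The number of pairs $(H,f)$ examined depends only on $\delta$. In Lemma A.3, $P\le K/\delta^2$ and $f$ is a constant minus the pull indicators of the first-layer arms. In both constructions, all individual periods and moduli are at most a function of $\delta$ times a fixed polynomial in $n$. Lemma A.2 therefore gives (1) within the stated time. □

## B PROOF OF THEOREM 2

The first two assertions follow from Theorem 1 and the definition of $\gamma$. For computability, fix $\delta$ and $P_0$ as in Appendix A. We reduce every instance to a member of an explicit finite family.

Truncation lowers the gap $\mathrm{UB}-\mathrm{OPT}$ by at most $\delta$. Let $x$ be an optimal basic allocation. If it is roomy, Lemma A.3 bounds the gap by $14\delta$.

Otherwise (A.3) holds. Remove the idle arms, and remove as many channels of regular arms as possible together with their capacity. Channels earn their LP value exactly, so the gap does not decrease. The remaining capacity is $K'\le2P_0+1$. If $K'=0$, the gap is zero.

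We now simplify the instance without increasing $\mathrm{OPT}$, while tracking a feasible allocation. Put $m=P_0/\delta$ and $j_0=\lceil\log_2(1/\delta)\rceil$.

1. Replace the curve of each integral arm by $R_i(p_i)\mathbf 1\{d\ge p_i\}$. The allocation loses nothing.
2. Raise each threshold above $m$ to the next number $b2^j$ with $m\le b<2m$. These arms have load below $P_0$, so the allocation loses at most $\delta$.
3. While two arms share a threshold $b2^j$ with $j>j_0$, replace them by one arm with half the threshold and the mean of their rewards. Value and load are unchanged. The rewarding pulls of the new arm can be given alternately to the old arms, so $\mathrm{OPT}$ does not increase.
4. Delete the arms that still have $j>j_0$. At most one remains for each pair $(b,j)$, so their load is at most $2^{-j_0}\le\delta$.
5. Truncate the curve of the nonintegral arm at $1/\delta$, and round all rewards down to multiples of $\delta/K'$. The allocation loses at most $2\delta$.

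The capacity, the saturation times, the reward denominators, and the number of arms are now explicitly bounded in terms of $\delta$. Add zero-reward arms if needed to keep $K'\le n$.

Let $\gamma_\delta\ge0$ be the largest gap among the finitely many instances obeying these bounds. We have shown that
$$\gamma_\delta\le\gamma\le\gamma_\delta+15\delta .$$
For each such instance, $\mathrm{UB}$ is the value of a finite LP. Its $\mathrm{OPT}$ is the maximum cycle mean in the finite graph of waits capped at saturation. Hence $\gamma_\delta$ is computable. □

## C PROOF OF THEOREM 3

The argument is that of Anonymous (2026, Appendix C), with Hoeffding bounds and the benchmark (1). Again let $L=1$.

Consider an epoch of length $T$. Use blocks of length $h=\lceil\sqrt T\rceil$, and put $\zeta=\ln(2nT^3)$. At the start of a block, let $N_i(d)$ count the epoch's observations of arm $i$ at wait $d\le h$.

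The upper estimate at this wait is the empirical mean plus $\sqrt{\zeta/(2N_i(d))}$, capped at one. It equals one if $N_i(d)=0$. The radius may be rounded up to a rational within a factor of two. Let $U_i(d)$ be the least estimate at the waits $d,\dots,h$, and set $U_i(d)=1$ for $d>h$. The block runs the TLP calendar for $U$.

By the Azuma–Hoeffding inequality and a union bound over arms, waits, and counts, the following holds at all block starts with probability at least $1-1/T$. We have $U\ge R$, and
$$U_i(d)-R_i(d)=O\Big(\sqrt{\zeta/\max\{1,N_i(d)\}}\Big)\qquad(d\le h).$$
The failure event costs at most $K\le n$ in expectation.

On the good event, $\mathrm{OPT}(U)\ge\mathrm{OPT}(R)$. By (1), a complete block falls short of $h\{\mathrm{OPT}(R)-\varepsilon\}$ by at most $2n$ plus the estimation errors at pulls other than each arm's first in the block. An unfinished block costs at most $nh$.

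Fix an arm, and let $c_d$ count these later pulls at wait $d$. Then $\sum_ddc_d\le T$, and a block contains at most $h/d$ of them. The $k$th one therefore has $N_i(d)\ge k-\lfloor h/d\rfloor$. By Cauchy–Schwarz, the arm's total error is
$$O\Big(\sqrt\zeta\sum_{d\le h}\Big(\frac hd+\sqrt{c_d}\Big)\Big)=O\big(\sqrt{\zeta T}\,\ln(2T)\big).$$
Every prefix of the epoch thus has expected regret $\widetilde O(n\sqrt T)$ against $\mathrm{OPT}(R)-\varepsilon$. Summing over epochs of lengths $1,2,4,\dots$ proves the theorem. □
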